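# Sharp error bounds for the moving least-squares learning with strongly mixing samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study moving least-squares (MLS) regression when the $\alpha$-mixing coefficients of the samples decay like $\exp(-ci^\beta)$. For the clipped algorithm, we prove an error bound valid for every marginal distribution, finite-dimensional hypothesis space, window width $\sigma$ and sample size $m$. When the failure probability $\delta$ is at least a fixed negative power of $m$, the squared sample error is of order $(\sigma^{-n}+\log(1/\delta))(\log m)^{1/\beta}/m$ in dimension $n$. Under a local condition weaker than the usual norming and $L_\tau$ conditions, we determine the worst-case order of the sample error of the unmodified algorithm jointly in $m$, $\sigma$ and $\delta$. Matching lower bounds show that the logarithmic factors are necessary.

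**MSC:** 68T05; 62G08; 60E15

**Keywords:** Moving least-squares; Strong mixing; Distribution-free bound; Learning rate; Lower bound

## 1 Introduction

The moving least-squares (MLS) method, which goes back to McLain [1], approximates scattered data by solving a small weighted least-squares problem at each point. In statistics, its main example is local polynomial regression. Its study in learning theory was begun by Wang, Xiang and Zhou [2] and continued in [3, 4].

The setting is as follows. Let $X\subset\mathbb R^n$ be compact, and let $\rho$ be a Borel probability measure on $Z=X\times[-M,M]$, with marginal $\rho_X$ and regression function $f_\rho(x)=\int y\,d\rho(y|x)$. Each sample $z_i=(x_i,y_i)$ has law $\rho$. Given a $d$-dimensional space $\mathcal H$ of bounded Borel functions on $X$ and a window width $\sigma>0$, the algorithm is
$$
f_{\mathbf z}(x)=f_{\mathbf z,\sigma,x}(x),\qquad 
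f_{\mathbf z,\sigma,x}\in\arg\min_{f\in\mathcal H}\frac1m\sum_{i=1}^m\Phi\Big(\frac x\sigma,\frac{x_i}\sigma\Big)(f(x_i)-y_i)^2. \tag{1.1}
$$
Any measurable choice of minimizers is allowed. The Borel weight $\Phi$ satisfies, for some $q>n$ and $c_q,\tilde c_q>0$,
$$
c_q\mathbf 1_{\{|x-t|\le1\}}\le\Phi(x,t)\le\tilde c_q(1+|x-t|)^{-q}. \tag{1.2}
$$

**Definition 1.1** Let $\alpha_i$ be the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $k\ge1$, events $A$ determined by $(z_l)_{l\le k}$, and events $B$ determined by $(z_l)_{l\ge k+i}$. The samples are *exponentially strongly mixing* if, for some $\bar\alpha,c,\beta>0$,
$$
\alpha_i\le\bar\alpha\exp(-ci^\beta),\qquad i\ge1. \tag{1.3}
$$

Guo and Ye [5] analyzed (1.1) under (1.3), assuming $f_\rho\in\mathcal H$, a norming condition on $\mathcal H$ and a lower mass condition on $\rho_X$. Their rate for the $L^2(\rho_X)$ error is $(m^{(\alpha)})^{\varepsilon-1/2}$, where $m^{(\alpha)}\asymp m^{\beta/(1+\beta)}$. For $\beta=1$, this is slower than $m^{-1/4}$. They later treated absolutely regular, non-identical sampling [6].

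In related problems, much of this loss is known to be avoidable. Masry [7] obtained asymptotic uniform rates for local polynomials under assumptions on joint densities. Hang et al. [8] studied regularized empirical risk minimization through Bernstein inequalities. Ziemann et al. [9] removed the loss of sample size for global least squares with absolutely regular data. Lovas and Tukora [10] gave deviation bounds for a median-of-means kernel estimator under strong mixing. For independent samples, distribution-free bounds in expectation are known for local averages [11] and truncated global least squares [12]. Noiseless MLS with a regular random design is treated in [13]. These results do not give the worst-case error of (1.1) under (1.3).

Our aim is to determine that error. We first remove both structural conditions of [5], at the price of clipping the output. We then find the exact order for the unmodified algorithm under a weaker form of those conditions. Section 2 contains the results and the error decomposition. The sample error is estimated in Sect. 3, and the proofs are completed in Sect. 4.

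## 2 Main results and error decomposition

Conditions (1.2) and (1.3) are assumed throughout. Unless stated otherwise, constants depend only on $n,d,q,c_q,\tilde c_q,\bar\alpha,c,\beta$. The positive constants $C$ and $c'$ may change from line to line. For $0<\delta<1$, put $L=\log(3/\delta)$, and define
$$
\ell(s)=\log^{1/\beta}(e+s),\qquad
\psi(t)=\begin{cases}t^{1/\beta},&\beta<1,\\ t\log(e+t),&\beta=1,\\ t,&\beta>1.\end{cases}
$$
We write $B(x,r)=\{u\in X:|u-x|\le r\}$ and
$$
w_x(u)=c_q^{-1}\Phi(x/\sigma,u/\sigma),\qquad \omega_x(u)=(1+|x-u|/\sigma)^{-q}.
$$
Let $N$ be the largest number of points of $X$ with mutual distances greater than $\sigma/2$. Thus $N\le(1+4\operatorname{diam}X/\sigma)^n$. Let $\pi_M$ denote clipping to $[-M,M]$.

**Definition 2.1** The *local approximation error* is
$$
\mathcal D(\sigma)=\sup_{x\in X}\min_{f\in\mathcal H}\sup_{u\in X}\frac{w_x(u)}{\omega_x(u)}(f_\rho(u)-f(u))^2.
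$$
It vanishes when $f_\rho\in\mathcal H$.

Our first result needs no further assumption.

**Theorem 2.1** *For all $m\ge1$, $\sigma>0$ and $0<\delta<1$, with confidence $1-\delta$,*
$$
\|\pi_Mf_{\mathbf z}-f_\rho\|_{\rho_X}^2\le C\mathcal D(\sigma)+CM^2\,\frac{N+L}{m}\Big(\ell(m)+\frac{\psi(L)}L\Big). \tag{2.1}
$$

**Definition 2.2** The *leverage condition* holds with constant $\kappa$ if, for all nonzero $f\in\mathcal H$ and all $x,u,v\in X$ with $|x-v|\le\sigma/2$, the integral below is positive and
$$
w_x(u)f(u)^2\le\kappa\int_{B(v,\sigma/2)}f^2\,d\rho_X. \tag{2.2}
$$

**Theorem 2.2** *There is a constant $C_0$ with the following property. Suppose that (2.2) holds and*
$$
m\ge C_0\kappa\big(L_m\ell(\kappa)+\psi(L_m)\big),\qquad L_m=\log(3m/\delta). \tag{2.3}
$$
*Then, with confidence $1-\delta$, we have $\|f_{\mathbf z}-f_\rho\|_{\rho_X}^2\le C\mathcal D(\sigma)+CM^2\mathcal R$, where*
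$$
\mathcal R=\frac{N\ell(\kappa/N)}m+\frac{L\ell(\kappa)}m+\frac{\kappa\psi(L)^2}{m^2}. \tag{2.4}
$$

None of the three terms can be improved.

**Theorem 2.3** *Let $X=[0,1]^n$, let $\mathcal H$ consist of the constants, and let $\Phi$ be a positive multiple of $\mathbf 1_{\{|x-t|\le1\}}$. There are $C_1,c_1,\delta_0>0$, depending only on $n,\bar\alpha,c,\beta$, with the following property. Suppose that $\sigma\le1/6$, $\delta\le\delta_0$, $\kappa\ge C_1\sigma^{-n}$, and (2.3) holds with $C_1$ in place of $C_0$. Then some strictly stationary sequence satisfies (1.3), (2.2), $f_\rho=0$ and*
$$
\mathbb P\big\{\|f_{\mathbf z}-f_\rho\|_{\rho_X}^2\ge\|\pi_Mf_{\mathbf z}-f_\rho\|_{\rho_X}^2\ge c_1M^2\mathcal R\big\}\ge2\delta.
$$

**Remark 2.1** Theorem 2.3 also shows that (2.1) is sharp. Fix $0<\eta<1$ and $K>0$, and suppose that $6^n\le\sigma^{-n}\le m^{1-\eta}$ and $m^{-K}\le\delta\le\delta_0$. For large $m$, we may take $\kappa=m^{1-\eta/2}$. Both bounds then have order $M^2(N+L)(\log m)^{1/\beta}/m$. We do not claim that (2.1) is sharp outside this range. The lower bounds concern algorithm (1.1), and the unfavorable distribution may depend on $m,\sigma,\delta$.

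To compare with [5], recall its two hypotheses, which come from [2]. The *condition $L_\tau$* requires $\rho_X(B(x,r))\ge c_\tau r^\tau$ for $x\in X$ and $0<r\le r_0$. The *norming condition* with exponent $\zeta>0$ requires each $B(x,\sigma)$, $\sigma\le\sigma_0$, to contain a fixed number of suitably separated points $u_i$ such that
$$
\Big(\sum_if(u_i)^2\Big)^{1/2}\ge c_{\mathcal H}\sigma^\zeta\|f\|_\infty,\qquad f\in\mathcal H.
$$
We shall not need the separation. In the next two corollaries, constants may also depend on $X$, $\mathcal H$, $M$ and the constants in the hypotheses.

**Corollary 2.1** *Let $\mathcal H$ consist of Lipschitz functions and contain $f_\rho$. Assume the $L_\tau$ and norming conditions, and put $\theta=2\zeta+\tau\max\{\zeta,1\}$. For $\sigma\le\min\{\sigma_0,1\}$, condition (2.2) holds with $\kappa=C\sigma^{-\theta}$. Under (2.3), with confidence $1-\delta$,*
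$$
\|f_{\mathbf z}-f_\rho\|_{\rho_X}^2\le C\,\frac{(\sigma^{-n}+L)\ell(1/\sigma)}m+C\,\frac{\sigma^{-\theta}\psi(L)^2}{m^2}. \tag{2.5}
$$
*In particular, for fixed $\sigma$ and $m\ge C_\sigma\psi(L)$, with the same confidence,*
$$
\|f_{\mathbf z}-f_\rho\|_{\rho_X}\le C_\sigma\big(\sqrt{L/m}+\psi(L)/m\big).
$$

**Remark 2.2** The bound for the squared error in [5, Theorem 2.1 and (4.3)] is
$$
\tilde C\sigma^{n-2\theta}(m^{(\alpha)})^{-1/(1+p)},\qquad 0<p<2.
$$
Its derivation also uses a bounded density, which forces $\theta>\tau\ge n$. Whenever that bound tends to zero, (2.3) holds for fixed $\delta$ and large $m$. Estimate (2.5) replaces $(m^{(\alpha)})^{1/(1+p)}$ by $m$, and removes $\zeta$ and $\tau$ from the exponent of the leading term. The examples in Theorem 2.3 have bounded densities and satisfy $L_\tau$ uniformly when $\kappa=C_1\sigma^{-\tau}$. Hence the leading term of (2.5), including its logarithm, is optimal under the hypotheses of [5] for every $\tau>n$.

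**Corollary 2.2** *Let $\mathcal H$ consist of the polynomials of degree less than $s$. Suppose that, for every $x\in X$, some $f\in\mathcal H$ satisfies $|f_\rho(u)-f(u)|\le K|u-x|^s$ on $X$. Suppose also that (1.2) holds with exponent $q+2s$. For large $m$, each of the following holds with confidence $1-1/m$.*

1. *For arbitrary $\rho_X$ and $\sigma=(\ell(m)/m)^{1/(2s+n)}$,*
$$\|\pi_Mf_{\mathbf z}-f_\rho\|^2_{\rho_X}\le C(\ell(m)/m)^{2s/(2s+n)}.$$
2. *If $X$ is a convex body, $\rho_X$ has a density bounded away from zero, and $\sigma=m^{-1/(2s+n)}$, then*
$$\|f_{\mathbf z}-f_\rho\|^2_{\rho_X}\le Cm^{-2s/(2s+n)}.$$

The second rate is the optimal one for independent samples [14]. No joint densities are required.

We turn to the error decomposition. By scaling, **we take $M=1/2$ from now on**, so that $\epsilon(u,y)=y-f_\rho(u)$ satisfies $|\epsilon|\le1$. Write $Pg=\int g\,d\rho$ and $P_mg=m^{-1}\sum_ig(z_i)$.

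Choose points $v_1,\dots,v_N$ as in the definition of $N$. The balls $B_j=B(v_j,\sigma/2)$ cover $X$, so there is a Borel partition $(A_j)$ of $X$ with $v_j\in A_j\subset B_j$. Put $\bar\omega_j=\sup_{x\in A_j}\omega_x$. Counting separated points in annuli and using $q>n$, we get
$$
\mathbf 1_{B_j}\le w_x\le C\bar\omega_j\quad(x\in A_j),\qquad \sum_j\bar\omega_j\le C. \tag{2.6}
$$
This covering argument is in the spirit of those used for local averages in [11].

**Proposition 2.1** *Let $f_x$ attain the minimum in Definition 2.1. Put $a_x=f_\rho-f_x$, $e_x=f_{\mathbf z,\sigma,x}-f_x$ and $b_j=\mathcal D(\sigma)P_m\bar\omega_j$. Then*
$$
|f_{\mathbf z}(x)-f_\rho(x)|\le|e_x(x)|+\mathcal D(\sigma)^{1/2}, \tag{2.7}
$$
$$
P_m[w_xe_xf]=P_m[w_x(\epsilon+a_x)f]\qquad(f\in\mathcal H), \tag{2.8}
$$
$$
P_m[w_xa_x^2]\le b_j\quad(x\in A_j),\qquad\sum_jb_j\le C\mathcal D(\sigma). \tag{2.9}
$$

*Proof* By definition, $w_xa_x^2\le\mathcal D(\sigma)\omega_x$. Evaluating at $x$ gives (2.7). Averaging over the sample and using (2.6) gives (2.9). The identities (2.8) are the normal equations of (1.1). □

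It remains to estimate $e_x(x)$.

## 3 Estimates for the sample error

We need a moment inequality for Hilbert-valued sums that separates the total variance from the variance in one direction. The inequalities in [15, 16] are real-valued and contain logarithms too large for our purpose, so we give a full proof. We use two published results. All Hilbert spaces are real and separable, and $\|U\|_p=(\mathbb E\|U\|^p)^{1/p}$.

**Lemma 3.1** (Dehling and Philipp [17]) *Let $U,V$ be bounded Hilbert-valued variables, measurable with respect to $(z_l)_{l\le k}$ and $(z_l)_{l\ge k+i}$, respectively. Then*
$$
|\mathbb E\langle U,V\rangle-\langle\mathbb EU,\mathbb EV\rangle|\le10\alpha_i\|U\|_\infty\|V\|_\infty.
$$

**Lemma 3.2** (Talagrand's inequality in moment form; see [18]) *Let $Y_l$ be independent centered Hilbert-valued variables with $\|Y_l\|\le b$. For $p\ge1$ and an absolute constant $C$,*
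$$
\Big\|\sum_lY_l\Big\|_{2p}\le C\Big[\Big(\sum_l\mathbb E\|Y_l\|^2\Big)^{1/2}+\Big(p\sup_{\|h\|\le1}\sum_l\mathbb E\langle h,Y_l\rangle^2\Big)^{1/2}+pb\Big].
$$

The first lemma allows us to decouple powers of a norm at no cost in the dimension.

**Lemma 3.3** *Let $U,V$ be as in Lemma 3.1, and let $V^*$ be a copy of $V$ independent of $U$. For every vector $h$ and integer $p\ge1$,*
$$
\big|\mathbb E\|h+U+V\|^{2p}-\mathbb E\|h+U+V^*\|^{2p}\big|\le10\alpha_i(\|h\|+\|U\|_\infty+\|V\|_\infty)^{2p}.
$$

*Proof* Absorb $h$ into $U$. In terms of Hilbert tensor powers,
$$
\|U+V\|^{2p}=\sum_{a+b+l=p}\frac{p!\,2^l}{a!\,b!\,l!}\big\langle\|U\|^{2a}U^{\otimes l},\|V\|^{2b}V^{\otimes l}\big\rangle.
$$
Apply Lemma 3.1 to each term and sum by the multinomial theorem. □

The next proof combines the Cantor-type blocks of Merlevède, Peligrad and Rio [15] with an average over translates. The latter is a fractional covering in the sense of Janson [19].

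**Proposition 3.1** *Let $\xi$ be a Hilbert-valued function on $Z$. Suppose that $P\xi=0$, $\|\xi\|\le B$, $P\|\xi\|^2\le V$, and $P\langle h,\xi\rangle^2\le v$ for all unit vectors $h$. For every integer $p\ge1$,*
$$
\Big\|\sum_{i=1}^m\xi(z_i)\Big\|_{2p}\le C\Big[\sqrt{mV\ell(B^2/V)}+\sqrt{mpv\,\ell(B^2/v)}+B\big(p\ell(m/p)+\psi(p)\big)\Big]. \tag{3.1}
$$

*Proof* For $I\subset\mathbb Z$, put $S_I=\sum_{i\in I\cap[1,m]}\xi(z_i)$. Condition (1.3) gives $\sum_i\min\{1,A\alpha_i\}\le C\ell(A)$ for $A>0$. Lemma 3.1 and the Schwarz inequality therefore give, for unit $h$,
$$
\mathbb E\|S_I\|^2\le C|I\cap[1,m]|\,V\ell(B^2/V),\qquad
\mathbb E\langle h,S_I\rangle^2\le C|I\cap[1,m]|\,v\ell(B^2/v). \tag{3.2}
$$

*Step 1: blocks.* For $j\ge0$, set
$$
g_j=\Big\lceil C\Big(\ell(m/p)+\big[p\log(1+2^{j+1}/p)\big]^{1/\beta}\Big)\Big\rceil,
$$
where $C$ is large enough that
$$
10\alpha_{g_j}(1+2^{j+1}/p)^{2p}\le p/m. \tag{3.3}
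$$
Put $k_0=\lceil\sum_j2^{-j}g_j\rceil$. Splitting the sum at $2^j=p$ gives
$$
k_0\le C\Big(\ell(m/p)+\sum_{2^j\le p}2^{j(1/\beta-1)}+p^{1/\beta-1}\Big)\le C\Big(\ell(m/p)+\frac{\psi(p)}p\Big). \tag{3.4}
$$
Define
$$
K_0=\{1,\dots,k_0\},\qquad K_{j+1}=K_j\cup(K_j+k_j+g_j),\qquad k_{j+1}=2k_j+g_j.
$$
Then $K_j\subset[1,k_j]$, $|K_j|=2^jk_0$ and $k_j\le2|K_j|$.

Let $K$ be the first $K_j$ with at least $m$ elements. It consists of at most $2m$ intervals of length $k_0$. We have $\sum_{s\in\mathbb Z}S_{K+s}=|K|S_{\mathbb Z}$, and at most $3|K|$ translates of $K$ meet $[1,m]$. Hence
$$
\|S_{\mathbb Z}\|_{2p}\le3\max_s\|S_{K+s}\|_{2p}. \tag{3.5}
$$

*Step 2: decoupling.* Fix $s$ and put $T=Bpk_0$. For a partition $\mathcal Q$ of $K+s$, let $Y_{\mathcal Q}$ be a sum of independent copies of the variables $S_I$, $I\in\mathcal Q$. Put
$$
\Psi(\mathcal Q)=\mathbb E\|Y_{\mathcal Q}\|^{2p}+T^{2p}.
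$$
Suppose that $\mathcal Q'$ arises from $\mathcal Q$ by splitting a translate of $K_{j+1}$ into its two translates of $K_j$. Let $R$ be the sum belonging to the other parts. Lemma 3.3, applied conditionally on $R$, and (3.3) give
$$
\Psi(\mathcal Q)-\Psi(\mathcal Q')\le10\alpha_{g_j}\mathbb E\big(\|R\|+2^{j+1}T/p\big)^{2p}\le\frac pm\big(\mathbb E\|R\|^{2p}+T^{2p}\big).
$$
The summands are independent and centered, so Jensen's inequality bounds the last bracket by $\Psi(\mathcal Q')$.

Starting from the trivial partition, we reach the partition $\mathcal Q_*$ into intervals of length $k_0$ after at most $2m$ splits. Since $(1+p/m)^{2m}\le e^{2p}$,
$$
\|S_{K+s}\|_{2p}\le e\big(\|Y_{\mathcal Q_*}\|_{2p}+T\big).
$$
Apply Lemma 3.2 with $b=Bk_0$, and use (3.2), (3.4) and (3.5). □

**Corollary 3.1** *Let $\kappa\ge1$.*

(i) *Let $\xi$ be as in Proposition 3.1, with $B^2=\kappa$ and $v=1$. If $t\ge1$ and $m\ge\kappa t\ell(\kappa)$, then, with confidence $1-e^{-t}$,*
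$$
\|P_m\xi\|^2\le C\Big(\frac{V\ell(\kappa/V)+t\ell(\kappa)}m+\frac{\kappa\psi(t)^2}{m^2}\Big).
$$

(ii) *Let $\eta$ be Hilbert-valued, with $\|\eta\|\le\kappa$ and $P\|\eta\|^2\le K\kappa$, where $K\ge1$. If (2.3) holds with $C_0$ large enough in terms of $K$, then $\|(P_m-P)\eta\|\le1/2$ with confidence $1-\delta/(3m)$.*

*Proof* Write $m=s\kappa t\ell(\kappa)$ with $s\ge1$. Then
$$
\ell(m/t)\le C(\ell(s)+\ell(\kappa))\le C\sqrt s\,\ell(\kappa),
$$
so $\sqrt\kappa\,t\ell(m/t)\le C\sqrt{mt\ell(\kappa)}$. Part (i) follows from (3.1) with $p=\lceil t\rceil$ and Markov's inequality. For (ii), apply (i) to $(\eta-P\eta)/(2\sqrt{K\kappa})$ with $V=1$ and $t=L_m$. □

Without the leverage condition, the empirical Gram matrices need not be close to their expectations. We therefore reduce the weight of points of high leverage, in the analysis only. The next lemma is a version for measures of the row reweighting theorem of Cohen et al. [20]. Its fixed-point equation is of the type studied by Maronna [21].

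For a nonnegative quadratic form $G$ on $\mathcal H$ and $r>0$, put
$$
\lambda_G(u)=\sup_{f\in\mathcal H}\frac{f(u)^2}{G(f)}\in[0,\infty],\qquad \chi_G=\min\{1,(r\lambda_G)^{-1}\},
$$
with the convention $0/0=0$. Let $f_1,\dots,f_{d'}$ be a $G$-orthonormal basis of a complement of the null space of $G$. Then $\lambda_G(u)=\sum_af_a(u)^2$ if every function in the null space vanishes at $u$, and $\lambda_G(u)=\infty$ otherwise.

**Lemma 3.4** *For each finite Borel measure $\nu$ on $X$ and each $r>0$, there is a form $G=G_{\nu,r}$, nondecreasing in $\nu$, such that*
$$
G(f)=\int\chi_Gf^2\,d\nu,\qquad\int\min\{1,r\lambda_G\}\,d\nu\le dr.
$$

*Proof* Set $G_0(f)=\int f^2d\nu$ and $G_{k+1}(f)=\int\chi_{G_k}f^2d\nu$. By induction, $G_k$ decreases with $k$ and increases with $\nu$.

A form $G'(f)=\int f^2d\nu'$ satisfies $\int\lambda_{G'}d\nu'\le d$. It follows inductively that $\lambda_{G_k}<\infty$ and $\chi_{G_k}>0$ hold $\nu$-almost everywhere. Hence
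$$
\int\min\{1,r\lambda_{G_k}\}\,d\nu=r\int\chi_{G_k}\lambda_{G_k}\,d\nu\le r\int\chi_{G_k}\lambda_{G_{k+1}}\,d\nu\le dr.
$$
Let $G=\lim_kG_k$. Then $\lambda_{G_k}\uparrow\lambda_G$, and dominated convergence proves both assertions. □

Fix $(x,r)$, and apply the lemma to $d\nu=w_x\,d\rho_X$. Write $G,\lambda,\chi$ for the resulting objects, and put
$$
\varphi=\sqrt r\,(f_1,\dots,f_{d'}),\qquad h_r(x)=\min\{1,r\lambda(x)\}.
$$
These objects are measurable in $x$ if the $f_a$ are obtained from a fixed basis by the Gram–Schmidt process. For $x\in A_j$, the measure $\nu$ dominates $\rho_X|_{A_j}$. Monotonicity, together with the lemma applied to $\rho_X|_{A_j}$, gives
$$
\int_{A_j}h_r\,d\rho_X\le dr. \tag{3.6}
$$

The *tests* at $(x,r)$ are the at most $d^2+d+1$ functions
$$
w_x\chi\varphi_a\varphi_b,\qquad w_x\chi\epsilon\varphi_a,\qquad w_x(1-\chi).
$$
Their means are, respectively, $r\mathbf 1_{\{a=b\}}$, zero, and at most $dr$. Every test $g$ satisfies $g^2\le w_x^2\min\{1,r\lambda\}$, and therefore
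$$
|g|\le w_x,\qquad P[g^2/w_x]\le dr. \tag{3.7}
$$
Call $(x,r)$ *good* if $|(P_m-P)g|\le r/(2d)$ for all its tests, and *bad* otherwise. By (3.7), every pair with $r$ above a fixed constant is good.

**Proposition 3.2** *If $x\in A_j$, $r\ge b_j$ and $(x,r)$ is good, then $\min\{1,e_x(x)^2\}\le Ch_r(x)$.*

*Proof* Take $f=e_x$ in (2.8), and use $2a_xe_x\le a_x^2+e_x^2$ and (2.9). This gives
$$
P_m[w_x(e_x^2-2\epsilon e_x)]\le r.
$$
On $\{\lambda<\infty\}$, we have $e_x=\gamma\cdot\varphi$ for some vector $\gamma$. Split $w_x$ into $w_x\chi$ and $w_x(1-\chi)$, and use $e_x^2-2\epsilon e_x\ge-1$ in the second part. The three kinds of tests yield
$$
\tfrac12r|\gamma|^2-r|\gamma|-(d+1)r\le r.
$$
Thus $|\gamma|\le C$, and $e_x(x)^2\le Cr\lambda(x)$ if $\lambda(x)<\infty$. If $\lambda(x)=\infty$, then $h_r(x)=1$. □

We now sum the contributions of the bad pairs without paying for the number of scales.

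**Proposition 3.3** *Let $p\ge1$ be an integer. Put $r_k=2^k(\ell(m)+\psi(p)/p)/m$ and*
$$
\Gamma_j=\sum_{k\ge0}\int_{A_j}h_{r_{k+1}}(x)\mathbf 1_{\{(x,r_k)\text{ is bad}\}}\,d\rho_X(x).
$$
*Then $\|\sum_j\Gamma_j\|_p\le C(N+p)r_0$.*

*Proof* By Minkowski's inequality, it suffices to prove $\|\sum_{j\in\mathcal J}\Gamma_j\|_p\le Cpr_0$ whenever $|\mathcal J|\le p$.

By (3.6), the measure $h_{r_{k+1}}d\rho_X$ on $A_j$ is at most $2dr_k$ times a probability measure. Integrating over the product of these probability measures and using Jensen's inequality, we obtain
$$
\Big\|\sum_{j\in\mathcal J}\Gamma_j\Big\|_p\le2d\sup_{x_{jk}\in A_j}\Big\|\sum_{j\in\mathcal J}\sum_kr_k\mathbf 1_{\{(x_{jk},r_k)\text{ is bad}\}}\Big\|_p.
$$
Fix the deterministic points $x_{jk}$. The double sum is at most $2Q$, where $Q$ is the sum over $j$ of the largest bad $r_k$. Cells with no bad scale contribute zero.

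A *profile* $\Pi$ consists of a subset $\mathcal J'\subset\mathcal J$ and, for each $j\in\mathcal J'$, an index $k_j\ge0$ and a signed test $g_j$ at $(x_{jk_j},r_{k_j})$. Put $r_\Pi=\sum r_{k_j}$ and $g_\Pi=\sum g_j$. By (2.6), (3.7) and the Schwarz inequality,
$$
|g_\Pi|\le C,\qquad Pg_\Pi^2\le Cr_\Pi.
$$
If $Q>0$, some profile satisfies $r_\Pi=Q$ and $(P_m-P)g_\Pi>r_\Pi/(2d)$.

Suppose that $r_\Pi>pr_0$. Then $r_\Pi\ge1/m$, and Proposition 3.1 gives
$$
\|(P_m-P)g_\Pi\|_{4p}\le C\sqrt{pr_0r_\Pi}.
$$
Markov's inequality now implies
$$
\mathbb EQ^p\le(pr_0)^p+(Cpr_0)^p\sum_{\Pi:\,r_\Pi>pr_0}(pr_0/r_\Pi)^p.
$$
For each profile in this sum, the arithmetic–geometric mean inequality gives
$$
\frac{2r_\Pi}{pr_0}\ge\frac1p\Big(\sum_{j\in\mathcal J'}2^{k_j}+p-|\mathcal J'|\Big)\ge2^{\sum k_j/p}.
$$
The sum is therefore at most
$$
2^p\sum_\Pi2^{-\sum k_j}\le2^p\big(1+4(d^2+d+1)\big)^p.
$$
Hence $\|Q\|_p\le Cpr_0$. □

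The last lemma is used only for the lower bound when $\beta=1$.

**Lemma 3.5** *Let $r\ge2$ be an integer and $0<\vartheta<1$. There is a random set $\Omega\subset[r]=\{1,\dots,r\}$ such that*
$$
\mathbb P(\Omega\ne\emptyset)\le\vartheta/2,\qquad\mathbb P(\Omega=[r])\ge\vartheta^{2r/\log_2r}(2r)^{-r}.
$$
*Moreover, for all $a,i\ge1$, the joint law of $\Omega\cap[1,a]$ and $\Omega\cap[a+i,r]$ is within total variation distance $2\vartheta^i$ of the product of its marginals.*

*Proof* Call the empty set and singletons admissible. Recursively, call $T_1\cup T_2$ admissible if $T_1,T_2$ are nonempty admissible sets and
$$
\min T_2-\max T_1\ge|T_1|+|T_2|.
$$
By induction, subsets of admissible sets are admissible. By induction and convexity of $t\log_2t$, a nonempty admissible set $T$ has diameter at least $|T|\log_2|T|$.

Let $F(S)$ be the largest size of an admissible subset of $S$. Then $F$ is nondecreasing. The diameter bound gives $F([r])\log_2F([r])\le r$, and so $F([r])\le2r/\log_2r$. For $S_1\subset[1,a]$ and $S_2\subset[a+i,r]$, the definition gives
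$$
\min\{F(S_1)+F(S_2),i\}\le F(S_1\cup S_2)\le F(S_1)+F(S_2). \tag{3.8}
$$

Set $u(S)=\vartheta^{F(S)}(2r)^{-|S|}$. Then $u(\emptyset)=1$, and
$$
\sum_{T\supset S}(-1)^{|T\setminus S|}u(T)\ge u(S)\big(2-(1+1/(2r))^r\big)>0.
$$
By Möbius inversion, these numbers define a probability law with $\mathbb P(\Omega\supset S)=u(S)$. The first two assertions follow.

By (3.8),
$$
|u(S_1\cup S_2)-u(S_1)u(S_2)|\le\vartheta^i(2r)^{-|S_1|-|S_2|}.
$$
A second Möbius inversion bounds the $\ell^1$ distance between the two laws by $\vartheta^i\sum_S2^{|S|}(2r)^{-|S|}\le e\vartheta^i$. The total variation distance is half of the $\ell^1$ distance. □

## 4 Proofs of the main results

We begin with the upper bounds.

*Proof of Theorem 2.1* Take $p=\lceil L\rceil$ in Proposition 3.3. Let $k(j)$ be the least $k\ge0$ with $r_k\ge b_j$, so that $r_{k(j)}\le r_0+2b_j$.

For $x\in A_j$, apply Proposition 3.2 at the first good scale with index at least $k(j)$. Either that index is $k(j)$, or the preceding scale is bad. Consequently, (3.6) gives
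$$
\int_{A_j}\min\{1,e_x(x)^2\}\,d\rho_X\le C(r_0+b_j+\Gamma_j).
$$
The clipped error is at most one and at most the unclipped error. By (2.7) and (2.9),
$$
\|\pi_Mf_{\mathbf z}-f_\rho\|_{\rho_X}^2\le C\Big(\mathcal D(\sigma)+Nr_0+\sum_j\Gamma_j\Big).
$$
By Proposition 3.3 and Markov's inequality, the last sum is at most $C(N+p)r_0$ with confidence $1-e^{-p}\ge1-\delta$. □

*Proof of Theorem 2.2* Taking $x=v=v_j$ in (2.2) and maximizing over $u\in B_j$ shows that $\rho_X(B_j)\ge1/\kappa$. Each point lies in at most $3^n$ of these balls. Hence $\kappa\ge1$, and $N\le3^n\kappa\le m$ for large $C_0$.

Let $\phi$ be the column vector formed by a basis of $\mathcal H$. Put
$$
G_x=P[w_x\phi\phi^T],\qquad H_j=P[\mathbf 1_{B_j}\phi\phi^T],\qquad\phi_x=G_x^{-1/2}\phi,
$$
and let $\hat G_x,\hat H_j$ be the empirical versions of the two matrices. For $x\in A_j$, we have $G_x\succeq H_j\succ0$ and $\hat G_x\succeq\hat H_j$.

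Define $\Lambda(x)=\phi(x)^TH_j^{-1}\phi(x)$ on $A_j$, and $d\mu=\Lambda\,d\rho_X$. Then $|\phi_x(x)|^2\le\Lambda(x)$ and $\mu(A_j)\le d$. From (2.6) and (2.2),
$$
\int w_x(u)\,d\mu(x)\le C,\qquad w_x|\phi_x|^2\le\kappa,\qquad P[w_x\phi_x\phi_x^T]=I. \tag{4.1}
$$

*Step 1: Gram matrices.* Apply Corollary 3.1(ii), with the Hilbert–Schmidt norm and $K=d$, to
$$
\mathbf 1_{B_j}H_j^{-1/2}\phi\phi^TH_j^{-1/2}\qquad\text{and}\qquad w_x\phi_x\phi_x^T.
$$
A union bound shows that $\hat H_j\succeq H_j/2$ for all $j$ with confidence $1-\delta/3$. The random set $E=\{x:\hat G_x\not\succeq G_x/2\}$ satisfies $\mathbb E\mu(E)\le dN\delta/(3m)$. Thus $\mu(E)\le dN/m$ with confidence $1-\delta/3$.

*Step 2: noise.* Define $\xi(u,y)\in L^2(\mu;\mathbb R^d)$ by
$$
\xi(u,y)(x)=\epsilon(u,y)w_x(u)\phi_x(u).
$$
Then $P\xi=0$, and (4.1) gives $\|\xi\|^2\le C\kappa$ and $P\|\xi\|^2\le CN$. The Schwarz inequality and (4.1) also give
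$$
P\langle h,\xi\rangle^2\le C\int P\big[w_x(h(x)\cdot\phi_x)^2\big]\,d\mu(x)=C\|h\|^2.
$$
Corollary 3.1(i), applied to a constant multiple of $\xi$, shows that $\|P_m\xi\|^2\le C\mathcal R$ with confidence $1-\delta/3$.

*Step 3: conclusion.* Suppose that all three events occur. By (2.8), $e_x(x)=\mathcal L_x\epsilon+\mathcal L_xa_x$, where
$$
\mathcal L_xg=\phi(x)^T\hat G_x^{-1}P_m[w_x\phi g].
$$
The Schwarz inequality gives
$$
(\mathcal L_xg)^2\le\phi(x)^T\hat G_x^{-1}\phi(x)\,P_m[w_xg^2]\le2\Lambda(x)P_m[w_xg^2].
$$
Thus $\mathcal L_xa_x$ contributes at most $2d\sum_jb_j\le C\mathcal D(\sigma)$ to the squared norm. On $E$, the term $\mathcal L_x\epsilon$ contributes at most $C\mu(E)\le CN/m$. Outside $E$,
$$
(\mathcal L_x\epsilon)^2\le4\Lambda(x)|(P_m\xi)(x)|^2,
$$
and the integral of the right side is at most $4\|P_m\xi\|^2$. Inequality (2.7) completes the proof. □

We next prove the lower bound. Rare, long runs of equal values were used by Adamczak [22] to show that a logarithm is needed in Bernstein's inequality for Markov chains. Step 3 below uses the same mechanism.

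*Proof of Theorem 2.3* We take $C_1$ sufficiently large and then $\delta_0$ sufficiently small.

*Step 1: a background distribution.* Divide $X$ into $J=\lfloor1/(6\sigma)\rfloor^n\asymp N$ equal cubes. Let $D_j\subset U_j$ be the balls of radii $\sigma/2$ and $3\sigma/2$ about the center of the $j$th cube.

Let the probability measure $\nu$ have density $C_2\sigma^{-n}/\kappa$ on $\bigcup_jU_j$, and constant density elsewhere. If $C_1\ge C_2$, the first density is at most one and the second lies in $[1,2]$. Choose $C_2=C_2(n)$ so that $\nu(B(v,\sigma/2))\ge2/\kappa$ for all $v\in X$.

*Step 2: stationary sequences from finite patterns.* A *pattern* is a random element $W=(W_1,\dots,W_k)$ of $(\mathbb Z^J)^k$ with the same law as $-W$. Let $\Delta_i$ be the maximum over $a$ of the total variation distance between the law of $((W_l)_{l\le a},(W_l)_{l\ge a+i})$ and the product of its marginals. Always $\Delta_i\le2\mathbb P(W\ne0)$. We require:

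(a) For every $j$, the probability that some $W_l$ has nonzero $j$th coordinate is at most $1/(k\kappa)$.

(b) For $1\le i<k$, we have $k\Delta_i\le\bar\alpha e^{-ci^\beta}$.

Take independent copies $W^{(s)}$, $s\in\mathbb Z$, and put $V_i=\sum_{l=1}^kW_l^{(i-l+1)}$. Let $\mathbf e_j$ be the coordinate vectors. If $V_i=\pm\mathbf e_j$, draw $x_i$ uniformly from $D_j$ and set $y_i=\pm M$. Otherwise, draw $x_i$ from $\nu$ and set $y_i=0$. Use fresh randomness for each draw.

The sequence is strictly stationary, and $f_\rho=0$ by symmetry. Fewer than $k$ copies meet both sides of a gap of length $i$, and none does if $i\ge k$. Total variation is subadditive over products, so (b) implies (1.3).

By (a), $\rho_X$ is a mixture of $\nu$ and the uniform laws on the $D_j$, each of the latter having weight at most $1/\kappa$. Hence $\rho_X\ge\nu/2$, its density is at most $C$, and $\rho_X(U_j)\le C/\kappa$. In particular, (2.2) holds.

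We also verify the assertion about $L_\tau$ in Remark 2.2. Let $\kappa=C_1\sigma^{-\tau}$ with $\tau\ge n$, and let $r\le1$. If $r\le24\sqrt n\,\sigma$, then
$$
\rho_X(B(x,r))\ge c'\sigma^{\tau-n}r^n\ge c_\tau r^\tau.
$$
For larger $r$, the cubes meeting $B(x,r/2)$ lie in $B(x,r)$. Each has $\nu$-mass equal to its volume, so $\rho_X(B(x,r))\ge c'r^n\ge c'r^\tau$.

Put $S_j=M^{-1}\sum_{i\le m}y_i\mathbf 1_{D_j}(x_i)$ and $S=(S_j)_{j\le J}$. For $x\in D_j$, the window at $x$ contains $D_j$ and lies in $U_j$. Corollary 3.1(ii), applied to $\kappa\mathbf 1_{U_j}$, shows that every $U_j$ contains at most $Cm/\kappa$ samples, with confidence $1-\delta$. On this event, $|\pi_Mf_{\mathbf z}|\ge c'\kappa|S_j|/m$ on $D_j$. Therefore
$$
\|\pi_Mf_{\mathbf z}\|_{\rho_X}^2\ge c'\kappa|S|^2/m^2.
$$
Write $R_1,R_2,R_3$ for the three terms of (2.4). It suffices to find a pattern such that
$$
\mathbb P\big\{|S|^2\ge c'm^2\max\{R_1,R_2,R_3\}/\kappa\big\}\ge3\delta. \tag{4.2}
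$$

The *simple pattern* with parameters $(k,\pi,J')$ is zero with probability $1-\pi$. Otherwise, all its entries equal one vector, chosen uniformly from $\{\pm\mathbf e_1,\dots,\pm\mathbf e_{J'}\}$. It satisfies (a) and (b) if
$$
k\pi\le J'/\kappa,\qquad2k\pi\le\bar\alpha e^{-ck^\beta}. \tag{4.3}
$$

*Step 3: the largest term is $R_1$ or $R_2$.* Take $J'=J$ in the first case and $J'=1$ in the second. Put
$$
A=\kappa/J'\ge C_1,\qquad k=\big\lfloor(\log A/(2c))^{1/\beta}\big\rfloor,\qquad\pi=1/(kA).
$$
For large $C_1$, condition (4.3) holds and $k\asymp\ell(A)$. By (2.3), we also have $m\pi\ge8L$ and $k\le m/2$.

Call $s\in[1,m-k+1]$ isolated if $W^{(s)}\ne0$ and $W^{(s')}=0$ whenever $0<|s-s'|<k$. The number $Q$ of isolated indices satisfies
$$
\mathbb EQ\ge m\pi/4,\qquad\mathbb EQ^2\le m\pi+(m\pi)^2\le2(m\pi)^2.
$$
The Paley–Zygmund inequality gives $\mathbb P(Q\ge m\pi/8)\ge1/128$.

Condition on all the patterns except for the signs of the isolated copies, and suppose that $Q\ge m\pi/8$. Then
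$$
S=S'+Y,\qquad Y=k\sum_{l=1}^Q\varepsilon_l\mathbf e_{j_l},
$$
where $S'$ is fixed and the $\varepsilon_l$ are independent uniform signs. By symmetry, the conditional probabilities satisfy $\mathbb P(|S|\ge t)\ge\frac12\mathbb P(|Y|\ge t)$.

We have $\mathbb E|Y|^2=k^2Q$ and $\mathbb E|Y|^4\le3k^4Q^2$. Hence $|Y|^2\ge k^2Q/2$ with probability at least $1/12$. When $J'=J$,
$$
k^2Q\ge c'mJ\ell(\kappa/J)/\kappa,
$$
which proves (4.2) in the first case.

When $J'=1$, divide the signs into $r=\lfloor L/7\rfloor$ groups, each of size at least $Q/(2r)$. The same fourth-moment argument shows that each group has sum at least $\sqrt{Q/(4r)}$ with probability at least $1/24$. Thus
$$
|Y|^2\ge k^2Qr/4\ge c'mL\ell(\kappa)/\kappa
$$
with probability at least $24^{-r}\ge e^{-L/2}$. Since $e^{-L/2}/256\ge3\delta$ for small $\delta_0$, this proves (4.2) in the second case.

*Step 4: the term $R_3$ is strictly the largest.* By (2.3), $m\ge\kappa L\ell(\kappa)$. Together with $R_3>R_2$, this implies
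$$
\ell(\kappa)<\psi(L)/L,\qquad m<\kappa\psi(L)^2.
$$
Hence $\beta\le1$. For $\beta<1$, we get $\log m\le L^{1-\beta}+(2/\beta)\log L$. For $\beta=1$ and large $L$, we get $m\le L^4$. We construct a pattern satisfying (b) and
$$
c'\psi(L)\le k\le\psi(L),\qquad\mathbb P(W\ne0)\le\frac1{4m^2},\qquad\mathbb P(W_1=\dots=W_k=\mathbf e_1)\ge\tfrac12e^{-L/2}. \tag{4.4}
$$

For $\beta<1$, take the simple pattern with
$$
J'=1,\qquad\pi=e^{-L/2},\qquad k=\big\lfloor(L/\max\{1,4c\})^{1/\beta}\big\rfloor.
$$
For large $L$, both (4.4) and the second inequality of (4.3) hold.

For $\beta=1$, put
$$
r=\lceil\sqrt L\rceil,\qquad h=\big\lfloor\sqrt L\log L/\max\{2,96c\}\big\rfloor,\qquad k=rh,\qquad\vartheta=e^{-3ch}.
$$
Take independent sets $\Omega,\Omega'$ from Lemma 3.5, and define
$$
W_l=\big(\mathbf 1_\Omega(\lceil l/h\rceil)-\mathbf 1_{\Omega'}(\lceil l/h\rceil)\big)\mathbf e_1.
$$
Then $\mathbb P(W\ne0)\le\vartheta$, and
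$$
\Delta_i\le4\vartheta^{\max\{1,\lfloor i/h\rfloor\}}\le4e^{-ch}e^{-ci}.
$$
For large $L$, we also have
$$
-\log\mathbb P(\Omega=[r])\le6chr/\log_2r+r\log(2r)\le L/2.
$$
These estimates give (b) and (4.4).

In both cases, (2.3) gives $k\le m$ and $\kappa\le m$, so (4.4) implies (a). At most $2m$ copies meet $[1,m]$. With probability at least $e^{-L/2}/4\ge3\delta$, the copy $W^{(1)}$ is identically $\mathbf e_1$ and all the others meeting $[1,m]$ vanish. Then $|S|=k\ge c'\psi(L)$, which proves (4.2). □

*Proof of Corollary 2.1* We follow the argument of [2]. Let $f\in\mathcal H$ have $\|f\|_\infty=1$. The norming condition gives a point $u\in B(v,\sigma/4)$ with $|f(u)|\ge c'\sigma^\zeta$. Since $\mathcal H$ is finite-dimensional, the Lipschitz constant of $f$ is at most $C$. Hence $|f|\ge|f(u)|/2$ on a ball about $u$ of radius comparable to $\sigma^{\max\{\zeta,1\}}$, contained in $B(v,\sigma/2)$. Condition $L_\tau$ gives
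$$
\int_{B(v,\sigma/2)}f^2\,d\rho_X\ge c'\sigma^\theta.
$$
This proves (2.2), and Theorem 2.2 gives (2.5). For fixed $\sigma$, condition (2.3) follows from $m\ge C_\sigma\psi(L)$, because $\psi(L_m)\le C(\psi(L)+\psi(\log 3m))$. □

*Proof of Corollary 2.2* The additional decay of $\Phi$ gives $\mathcal D(\sigma)\le C\sigma^{2s}$. For $\delta=1/m$, we have $\psi(L)/L\le C\ell(m)$ and $N+L\le C\sigma^{-n}$. Theorem 2.1 proves the first assertion.

If $X$ is a convex body, then $N\asymp\sigma^{-n}$, and each $B(v,\sigma/2)$ contains a Euclidean ball of radius $c'\sigma$. Rescale this ball and use equivalence of norms on polynomials. For $|x-v|\le\sigma/2$, we obtain
$$
f(u)^2\le C\sigma^{-n}(1+|u-x|/\sigma)^{2s}\int_{B(v,\sigma/2)}f^2\,d\rho_X.
$$
Thus (2.2) holds with $\kappa=C\sigma^{-n}$, and $\ell(\kappa/N)\le C$. For large $m$, condition (2.3) holds and $\mathcal R\le C\sigma^{-n}/m$. Theorem 2.2 proves the second assertion. □
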